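# Weighted Model Integration on DNF Structures with Submodular Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Weighted model integration* (WMI) asks for the total weight of the solutions of a formula over Boolean and real variables. On DNF structures, a fully polynomial randomized approximation scheme (FPRAS) is known for weights that are concave in the real variables and vary by a polynomial factor across Boolean assignments. We ask whether both assumptions can be replaced by *diminishing returns*, and show that they can. We give an FPRAS for all nonnegative submodular weights that are piecewise concave in each single variable. For DR-submodular weights, we prove a sharp, dimension-free reverse Hölder inequality. This leads to a second FPRAS, whose number of weight evaluations is independent of the number of variables and polylogarithmic in the inverse of the smallest literal probability. In particular, it evaluates the multilinear extension of any nonnegative submodular function, at any point, with relative error. Finally, we classify all weight classes defined by the sign of the derivatives of one order. Over Boolean variables, exactly the nonpositive classes of even order are approximable. With real variables, only order two remains.

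## 1 Introduction

*Weighted model integration* (WMI) extends weighted model counting (WMC) to formulas with linear constraints over real variables, and is a common target language for inference in hybrid probabilistic models (Belle, Passerini, and Van den Broeck 2015). Formulas in *disjunctive normal form* (DNF) are its main approximable case. Building on Karp, Luby, and Madras (1989) and Bringmann and Friedrich (2010), Abboud, Ceylan, and Dimitrov (2020) gave an FPRAS for WMI(DNF) under two assumptions. The weight must be *concave* in the real variables. It must also be *$\rho$-restricted*: changing the Boolean assignment changes its integral over any body by at most a polynomial factor $\rho$.

The experiments of that paper point to a different class. Their weights are polynomials whose nonlinear terms have negative coefficients, such as
$$20-3x_1^2x_4-2.2x_3^4+x_2 .$$
This function is not concave, as its Hessian has the principal minor $-36x_1^2$. However, every *entry* of its Hessian is nonpositive on the nonnegative orthant. Such functions have diminishing returns, and are called *DR-submodular*. Unlike concavity, submodularity is also meaningful for Boolean variables, so it is a candidate for replacing both assumptions at once. We therefore ask whether submodular weights make WMI(DNF) approximable.

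They do, for two reasons. First, whenever a nonnegative submodular function is large at a point, two coordinates of that point already force it to be large. Second, a nonnegative DR-submodular function decays at most quadratically along any segment. Our contributions are the following.

- We give an FPRAS, SubWMI, for nonnegative submodular weights that are piecewise concave in each variable. These weights may be discontinuous, multimodal, and have $\rho=\infty$.
- We prove that $\mathbb E h^2\le 6(\mathbb E h)^2$ for nonnegative DR-submodular $h$ under any log-concave density. The constant is optimal.
- We give a second FPRAS, SubWMI$_{\rm DR}$. With $m$ Boolean variables and literal probabilities at least $2^{-L}$, it approximates a clause to constant relative error with $\tilde O(\min\{m^2,L^6\})$ weight evaluations. Plain sampling can need $\Omega(4^L)$. We prove lower bounds of $\Omega(m^2)$ and $\tilde\Omega(L^2)$.
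- We prove a dichotomy for all derivative-sign classes. It singles out submodularity, and separates WMI(DNF) from WMC(DNF).

Complete proofs are given in the appendix.

## 2 Preliminaries

### 2.1 Weighted Model Integration

We consider $n$ bounded real variables and $m$ Boolean variables, with $N=n+m\ge2$. After rescaling, assignments are points $y=(x,v)$ of $[0,1]^n\times\{0,1\}^m$. A *clause* is a conjunction of Boolean literals and rational linear constraints. Up to a null set, it is the product of a polytope and a subcube. A DNF $\phi$ is a disjunction of $k$ clauses.

Our weights have the form
$$w(x,v)=f(x,v)\,w_0(x)\prod_{i=1}^m w_b(v_i).$$
Here, $w_0\ge0$ is concave, $w_b(v_i)\in(0,1)$ is the rational probability of the $i$-th literal, and $f\ge 0$. Both $w_0$ and $f$ are given by evaluation oracles. Let $\mu$ be the measure with density $w_0\prod_i w_b$. The task is to approximate
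$$Z=\int_\phi f\,d\mu .$$
For a clause $c$ of $\phi$, we write $Z_c=\int_c f\,d\mu$, so that $Z_c\le Z$.

### 2.2 Submodular Functions

Let $\vee$ and $\wedge$ denote coordinatewise maximum and minimum. The function $f$ is *submodular* if
$$f(y\vee y')+f(y\wedge y')\le f(y)+f(y').$$
Equivalently, its mixed second differences are nonpositive (Topkis 1978).

We call $f$ *$q$-piecewise concave*, for $q\ge2$, if the range of each real variable comes with a partition into at most $q$ rational intervals, called *pieces*, such that $f$ is concave in this one variable on the interior of each piece, for all values of the other variables. The pieces of a Boolean variable are $\{0\}$ and $\{1\}$.

**Example 1.** Let $A,B$ be disjoint sets of variables. Let $\tau_i\ge0$ be step functions, nondecreasing for $i\in A$ and nonincreasing for $i\in B$. Then
$$\max_{i\in A}\tau_i(y_i)\cdot\max_{j\in B}\tau_j(y_j)$$
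is submodular, because both factors are, and a mixed difference across $A$ and $B$ is a product of terms of opposite signs. Sums of such functions are submodular and piecewise concave. ∎

A function $h\ge 0$ on $[0,1]^n$ is *DR-submodular* if $h(x+u)-h(x)\ge h(x'+u)-h(x')$ whenever $x\le x'$ and $u\ge0$. Equivalently, it is submodular and concave in each variable. It is then concave on every segment whose endpoints are comparable (Bian et al. 2017). The *multilinear extension* of a function on $\{0,1\}^m$ maps $r\in[0,1]^m$ to its expectation under independent bits with means $r_i$. The extension of a submodular function is DR-submodular.

### 2.3 Approximation Schemes and Oracles

An FPRAS returns a value in $(1\pm\epsilon)Z$ with probability at least $1-\delta$, in time polynomial in the input size, $1/\epsilon$, and $\log(1/\delta)$. We reuse two subroutines, which rest on convex volume computation (Dyer, Frieze, and Kannan 1991).

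**Theorem 1** (Abboud, Ceylan, and Dimitrov 2020). *There is an FPRAS ClauseWeight for $\mu(c)$, where $c$ is a clause. If $\mu(c)>0$, a procedure Sample draws from $\mu$ conditioned on $c$, within total variation distance $\eta$, in time polynomial in the input size and $1/\eta$.*

Whether $\mu(c)>0$ is decided by linear programming and one evaluation of $w_0$ at an interior point. As in that work, we let Sample return real points. Rounding is harmless: moving a coordinate by $\eta$ times its distance to the ends of its piece changes $f$ by a factor between $1-\eta$ and $(1-\eta)^{-1}$.

## 3 Weighted Model Integration with Submodular Weights

We first establish two structural properties, and then present the two algorithms.

### 3.1 Moments and Pair Envelopes

We call a function $h\ge0$ on a bounded convex set *tame* if, for all points $x,x'$ and all $\lambda\in[0,1]$,
$$h(\lambda x+(1-\lambda)x')\ge\lambda^2h(x).$$
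Nonnegative combinations of tame functions are tame.

**Lemma 2.** *A nonnegative function is tame if it is concave, or DR-submodular, or a function on a planar rectangle that is concave in each of its two variables.*

For multilinear extensions, this follows from an inequality of Feige, Mirrokni, and Vondrák (2011). Tameness yields a counterpart of the moment inequality of Berwald (1947) for concave functions.

**Theorem 3.** *Let $h$ be tame, and let $X$ have a log-concave density on the domain of $h$. Then*
$$\mathbb E\,h(X)^2\le 6\,\big(\mathbb E\,h(X)\big)^2 .$$
*No smaller constant is valid in all dimensions, even for DR-submodular $h$ and $X$ uniform on a polytope.*

For $i\neq j$, define the *pair envelope*
$$f_{ij}(y)=\inf\{f(y'):y'_i=y_i,\ y'_j=y_j\}.$$
The next lemma carries the directed cut approximation of Devanur et al. (2013) over to hybrid domains, by the same argument.

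**Lemma 4.** *If $f\ge0$ is submodular, then $\max_{i\ne j}f_{ij}\le f\le\sum_{i\ne j}f_{ij}$.*

### 3.2 The Algorithm SubWMI

The difficulty is that $Z$ may be carried by a region of exponentially small $\mu$-measure. Lemma 4 suggests that conditioning on two variables is enough to expose this region.

A *stratum* $\sigma$ is a tuple $(c,i,j,I,J)$, where $c$ is a clause of $\phi$, $i\ne j$ are variables, and $I,J$ are pieces of these variables. We identify it with the clause "$c$ and $y_i\in I$ and $y_j\in J$", and discard it if $\mu(\sigma)=0$. There are at most $kN^2q^2$ strata. Samples from different strata are combined by the balance heuristic of Veach and Guibas (1995), using
$$H(y)=\sum_{\sigma\ni y}\frac1{\mu(\sigma)} .$$

**Algorithm 1: SubWMI**

1. Estimate every $\mu(\sigma)$ within a factor $1\pm\epsilon/3$ using ClauseWeight.
2. In each of $\lceil540kN^2/\epsilon^2\rceil$ rounds, draw a point $y_\sigma$ from every stratum using Sample, and compute $Y=\sum_\sigma f(y_\sigma)/H(y_\sigma)$.
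3. Average the values of $Y$.
4. Return the median of $O(\log(1/\delta))$ independent runs of Steps 1–3.

The pair envelopes are never computed. They appear only in the analysis.

### 3.3 SubWMI is an FPRAS

**Theorem 5.** *SubWMI is an FPRAS for WMI(DNF) when $f$ is submodular and $q$-piecewise concave. It evaluates $f$ at $O(k^2N^4q^2\epsilon^{-2}\log(1/\delta))$ points, chosen independently of the values of $f$.*

*Proof sketch.* The estimator is unbiased, with variance at most $\int_\phi f^2/H\,d\mu$. Lemma 4 bounds this integral by second moments of pair envelopes on single strata. There, the envelopes are tame, and Theorem 3 applies. ∎

### 3.4 Removing the Dimension: SubWMI$_{\rm DR}$

We say that $f$ has *diminishing returns* if $f(x,\cdot)$ is submodular for every $x$, and $f(\cdot,v)$ is concave or DR-submodular for every $v$. No condition links a real variable to a Boolean one.

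**Example 2.** Suppose that sensor $i$ is working if $v_i=1$, and then detects an event with probability $x_i$. The detection probability $1-\prod_i(1-x_iv_i)$ has diminishing returns. It is not concave in $x$, and it has $\rho=\infty$, as it vanishes for $v=0$. ∎

Theorem 3 handles the real variables, so we first fix $x$ and consider the Boolean variables that a clause leaves free. To simplify notation, we take these to be all $m$ variables.

Let $z$ be a most likely assignment, and let $p_i\le\frac12$ be the probability that $v_i\ne z_i$. Let $L\ge1$ be the least integer such that all literal probabilities are at least $2^{-L}$. For $S\subseteq[m]$, let $g(S)$ be the value of $f(x,\cdot)$ at $z$ with the bits in $S$ flipped. Let $R_r$ contain each $i$ independently with probability $r_i$, and set $G(r)=\mathbb E\,g(R_r)$. Our target is $G(p)$. Flips go up on $U=\{i:z_i=0\}$ and down on $D=\{i:z_i=1\}$.

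A *$\kappa$-sample* is a random list of pairs $(\omega_l,S_l)$, with $\omega_l\ge0$, such that for every function $\chi$ with values in $[0,1]$,
$$\mathbb E\sum_l\omega_l\,g(S_l)\chi(S_l)=\mathbb E\,g(R_p)\chi(R_p),
\qquad
\mathbb E\Big(\sum_l\omega_l\,g(S_l)\Big)^2\le\kappa\,G(p)^2 .$$
We produce such lists by one of two subroutines, Force and Descend. The latter relies on a third subroutine, Coarse.

**Force.** Choose $i\in U\cup\{0\}$ and $j\in D\cup\{0\}$ uniformly, and let $S=(R_p\cup\{i,j\})\setminus\{0\}$. Return $S$ with weight
$$\omega=\frac{(|U|+1)(|D|+1)}{\big(1+\sum_{l\in S\cap U}1/p_l\big)\big(1+\sum_{l\in S\cap D}1/p_l\big)} .$$

**Coarse.** The input is a vector $r\in[0,\frac12]^m$ whose nonzero entries are at least $2^{-L}$, and a confidence $\zeta\le\frac12$. For $a,b\in\{1,2,4,\dots,2^L\}$, let $r^{a,b}_i$ equal $\min(ar_i,\frac12)$ on $U$ and $\min(br_i,\frac12)$ on $D$. For each pair $(a,b)$, draw $\ell=\Theta(\log(L/\zeta))$ independent values $g(R_{r^{a,b}})$, and let $Q_{a,b}$ be the $\lceil \ell/40\rceil$-th largest. Return $\max_{a,b}Q_{a,b}/(80ab)$.

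**Descend.** This subroutine starts with all bits flipped and thins the set gradually, using Coarse to decide which sets to follow. Put $\pi^t_i=\max(2^{-t},2p_i)$ for $0\le t\le L$, and $\pi^{L+1}=p$. Let $r^{t,S}_i$ equal $p_i/\pi_i^t$ for $i\in S$, and $0$ otherwise. Set $K=2^{17}L^2$ and $M=4K(L+1)$.

**Algorithm 2: Descend**

1. Start with $M$ copies of the pair $(1/M,[m])$.
2. For $t=0,\dots,L$:
   - Compute $E_l=\text{Coarse}(r^{t,S_l})$ for all $l$, and $\Phi=\sum_l\omega_lE_l$. If $\Phi=0$, return the empty list.
   - Replace the list by $M$ independent pairs. For each, choose $l$ with probability $\omega_lE_l/\Phi$, keep each $i\in S_l$ independently with probability $\pi_i^{t+1}/\pi_i^t$, and assign the weight $\Phi/(ME_l)$.
3. Return the list.

**Algorithm 3: SubWMI$_{\rm DR}$**

1. Discard the clauses with $\mu(c)=0$, and estimate the other $\mu(c)$ within a factor $1\pm\epsilon/3$.
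2. In each of $\lceil540k\kappa/\epsilon^2\rceil$ rounds, compute $Y=\sum_cY_c$ as follows. Draw the real part $x$ of a point of $c$ using Sample. Draw a $\kappa$-sample for the free Boolean variables of $c$. Let $Y_c$ be $\mu(c)$ times the sum of $\omega_l\,g(S_l)$ over those assignments whose first satisfied clause is $c$.
3. Take averages and a median as in Algorithm 1.

### 3.5 SubWMI$_{\rm DR}$ is an FPRAS

**Lemma 6.** *Force returns an $(m+2)^2$-sample.*

**Lemma 7.** *Coarse uses $O(L^2\log(L/\zeta))$ evaluations. With probability at least $1-\zeta$, it returns a value in $[G(r)/K,\,G(r)]$.*

*Proof sketch.* Boosting the rates on $U$ and $D$ by factors $a$ and $b$ multiplies $G$ by at most $ab$. Conversely, some rare event carries an $\Omega(1/L)$ share of $G(r)$. A suitable boost makes this event typical, with $ab$ at most $O(L)$ times its inverse probability. ∎

**Lemma 8.** *If Coarse is replaced by a procedure that always meets the bounds of Lemma 7, then Descend returns a $3$-sample.*

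Using the cheaper of the two subroutines gives the following result.

**Theorem 9.** *SubWMI$_{\rm DR}$ is an FPRAS for WMI(DNF) when $f$ has diminishing returns. The number of evaluations of $f$ is*
$$O\Big(\frac{k^2}{\epsilon^2}\,\log\frac1\delta\cdot\min\Big\{(m+2)^2,\ L^6\log\frac{2kL}{\epsilon}\Big\}\Big).$$

For $n=0$ and $k=1$, Theorem 9 approximates the multilinear extension of an arbitrary nonnegative submodular function. Coordinates equal to $0$ or $1$ are fixed by the clause.

Algorithm 1, and Algorithm 3 with Force, are unbiased for every $f$, and the second moments bounded in their analysis are monotone in $f$. Hence, with $\rho^2$ times as many rounds, they apply whenever $f'\le f\le\rho f'$ for some $f'$ in the respective class. A concave $\rho$-restricted weight has this form in the interior of the box, with $f'(x)=\min_vf(x,v)$, as one sees by shrinking bodies to a point. Thus, both weight classes of Abboud, Ceylan, and Dimitrov (2020) are covered.

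## 4 Limits of Approximability

### 4.1 The Number of Weight Evaluations

The dependence on $m$ in Theorem 9 is optimal, and a bound that is independent of $m$ must grow polynomially in $L$.

**Theorem 10.** *Let $n=0$, let $\phi$ be the empty clause, and let $\epsilon=\frac12$ and $\delta=\frac14$. For every even $m$, there are literal probabilities with $L=\Theta(m\log m)$ for which any algorithm for nonnegative submodular $f$ needs at least $m^2/8=\Omega(L^2/\log^2L)$ evaluations in the worst case.*

### 4.2 A Dichotomy for Sign Conditions

For $d\ge1$ and $s\in\{+,-\}$, let $\mathcal W_d^s$ consist of all $f\ge0$ whose $d$-fold forward differences along coordinate directions are all nonnegative (for $s=+$) or all nonpositive (for $s=-$). Real coordinates may be repeated. Thus, $\mathcal W_1^\pm$ are the monotone weights, and $\mathcal W_2^-$ consists of the submodular weights that are concave in each variable. In the hardness statements, $f$ is evaluated by a polynomial-time procedure given with the input.

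**Theorem 11.** *Fix $d$ and $s$, and assume $\mathrm{NP}\ne\mathrm{RP}$.*

1. *WMC(DNF) with $f\in\mathcal W_d^s$ has an FPRAS if and only if $d$ is even and $s=-$.*
2. *WMI(DNF) with $f\in\mathcal W_d^s$ has an FPRAS if and only if $d=2$ and $s=-$. All other cases are hard for two real variables and one clause of width two.*

Neither hypothesis of Theorem 5 can be dropped. Without submodularity, the hard instances of Part 1 are allowed. Without piecewise concavity, the hard instances for $\mathcal W_2^+$ in Part 2 are allowed, since reflecting one variable makes them submodular.

## 5 Related Work

The closest work is that of Abboud, Ceylan, and Dimitrov (2020). Recent work on unions of bodies concerns their volume (Banerjee et al. 2026; Bhore et al. 2026). For polynomials of bounded degree, the moment inequality of Bourgain (1991) already controls the variance of sampling on a polytope. Our results need no degree bound, and also cover dependence on Boolean variables of exponentially small probability.

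Multilinear extensions are usually estimated by sampling, with additive error (Calinescu et al. 2011). We are not aware of an earlier relative error scheme for non-monotone functions at arbitrary points. The cut functions of Devanur et al. (2013) give an $O(m^2)$-factor approximation, under the normalization that $f$ vanishes on the empty and the full set.

Coarse and Descend adapt ideas from edge estimation with independence oracles, namely subsampling at all combinations of rates and refining a coarse estimate by importance sampling (Beame et al. 2020; Dell, Lapinskas, and Meeks 2022). Amplifying coarse counts goes back to Sinclair and Jerrum (1989). In our setting, the target is not a sum over edges, and the oracle is real-valued and non-monotone.

## 6 Summary and Outlook

We showed that diminishing returns can replace both concavity and $\rho$-restriction in WMI(DNF), and that no other derivative-sign condition of a single order can. For one clause and constant accuracy, the optimal number of evaluations as a function of $m$ is $\Theta(m^2)$. As a function of $L$, the exponent lies between $2$ and $6$, and we leave its value open. Our constants are not optimized, and we have not evaluated the algorithms experimentally.

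## A Proofs of Main Results

### A.1 Proof of Lemma 2

On a segment where $h\ge0$ is concave, moving a fraction $1-\lambda$ of the way from one end to the other retains at least a fraction $\lambda$ of the starting value. This settles the concave case. For the rectangle, apply it to each variable in turn.

For DR-submodular $h$, let $u=\lambda x+(1-\lambda)(x\vee x')$. Since $x\le x\vee x'$, we have $h(u)\ge\lambda h(x)$. Let $u'$ agree with $x'$ on the coordinates where $x_i'<x_i$, and with $u$ elsewhere. Then $u'\le u$ and $\lambda u+(1-\lambda)u'=\lambda x+(1-\lambda)x'$. The value of $h$ at this point is therefore at least $\lambda h(u)\ge\lambda^2h(x)$. ∎

### A.2 Proof of Theorem 3

Let $C$ be the interior of the domain. Tameness implies that $h$ is bounded and continuous on $C$. We may assume $\mathbb E h>0$.

Let $A_t=\{x\in C:\sqrt{h(x)}>t\}$ and $T(t)=\Pr(X\in A_t)$. For $0<\lambda<1$, tameness gives $\lambda A_t+(1-\lambda)C\subseteq A_{\lambda t}$. A measure $P$ with a log-concave density satisfies $P(\lambda A+(1-\lambda)B)\ge P(A)^\lambda P(B)^{1-\lambda}$ for open sets $A,B$, by the Prékopa–Leindler inequality (Prékopa 1973). Hence
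$$T(\lambda t)\ge T(t)^\lambda. \tag{1}$$

We conclude by the single-crossing argument of reliability theory (Barlow and Proschan 1975). Choose $a>0$ with $\mathbb E h=2/a^2$, so that
$$\int_0^\infty t\,\big(T(t)-e^{-at}\big)\,dt=0.$$
By (1), if $T(t)>e^{-at}$ for some $t$, then the same holds for all smaller positive arguments. As $h$ is bounded, there is a finite $t_0\ge0$ such that $T(t)-e^{-at}$ is nonnegative on $(0,t_0)$ and nonpositive on $(t_0,\infty)$. Therefore
$$\mathbb E h^2-\frac{24}{a^4}=\int_0^\infty4t\,(t^2-t_0^2)\big(T(t)-e^{-at}\big)\,dt\le0,$$
and $24/a^4=6(\mathbb E h)^2$.

For sharpness, take $h=x_1(1-x_2)$ on the part of $[0,1]^n$ where $x_1+x_3+\dots+x_n\le1$ and $|x_1+x_2-1|\le\eta$. As $\eta\to0$, $h(X)$ converges in law to $\xi^2$, where $\xi$ has density $(n-1)(1-t)^{n-2}$ on $[0,1]$. Finally,
$$\frac{\mathbb E\xi^4}{(\mathbb E\xi^2)^2}=\frac{6\,n(n+1)}{(n+2)(n+3)},$$
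which tends to $6$. ∎

### A.3 Proof of Lemma 4

The lower bound holds by definition. For the upper bound, let $y^{ij}$ be any point that agrees with $y$ in coordinates $i$ and $j$. The point $\bigwedge_{j\ne i}y^{ij}$ is at most $y$, and agrees with $y$ in coordinate $i$. Hence
$$y=\bigvee_i\bigwedge_{j\ne i}y^{ij}.$$
By submodularity and nonnegativity, both $f(u\vee u')$ and $f(u\wedge u')$ are at most $f(u)+f(u')$. Thus $f(y)\le\sum_{i\ne j}f(y^{ij})$, and we take the infimum over each $y^{ij}$. ∎

### A.4 Proof of Theorem 5

**Mean and variance.** Suppose first that ClauseWeight and Sample are exact. The strata cover $\phi$ up to a null set, and the points $y_\sigma$ are independent. By the definition of $H$,
$$\mathbb EY=\sum_\sigma\int_\sigma\frac{f\,d\mu}{\mu(\sigma)H}=Z,
\qquad
\operatorname{Var}Y\le\sum_\sigma\int_\sigma\frac{f^2\,d\mu}{\mu(\sigma)H^2}=\int_\phi\frac{f^2}{H}\,d\mu. \tag{2}$$

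Fix a clause $c$. For almost every $y\in c$ and each pair $i\ne j$, exactly one stratum of the form $(c,i,j,\cdot,\cdot)$ contains $y$. Call it $\sigma_{ij}(y)$. Lemma 4 and the Cauchy–Schwarz inequality give
$$f(y)^2\le\Big(\sum_{i\ne j}f_{ij}(y)\Big)^2\le H(y)\sum_{i\ne j}\mu(\sigma_{ij}(y))\,f_{ij}(y)^2 .$$

On a stratum $\sigma=(c,i,j,I,J)$, any Boolean variable among $i,j$ is fixed. Hence $f_{ij}$ depends there on at most two real variables. As an infimum of concave functions, it is concave in each of them on the interior of its piece, so it is tame by Lemma 2. Under $\mu$ conditioned on $\sigma$, the real part has a log-concave density. Theorem 3 yields
$$\mu(\sigma)\int_\sigma f_{ij}^2\,d\mu\le6\Big(\int_\sigma f_{ij}\,d\mu\Big)^2\le6\Big(\int_\sigma f\,d\mu\Big)^2 .$$
For fixed $c,i,j$, the strata partition $c$ up to a null set, so the right-hand sides sum to at most $6Z_c^2$. Summing over pairs and clauses gives $\operatorname{Var}Y\le6kN^2Z^2$.

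**Error and confidence.** By Chebyshev's inequality, the average in Step 3 lies in $(1\pm\frac\epsilon3)Z$ with probability at least $\frac9{10}$.

We now return to the approximate oracles. We choose their parameters so that, except with total probability $\frac1{20}$, all estimates of $\mu(\sigma)$ are accurate and all samples coincide with exact samples under a coupling. The estimates do not influence which points are drawn, and they change each value $1/H(y)$ by a factor in $1\pm\frac\epsilon3$. Hence one run returns a value in $(1\pm\epsilon)Z$ with probability at least $\frac45$, and the median has confidence $\delta$. Each round uses at most $kN^2q^2$ evaluations, and all steps take polynomial time. ∎

### A.5 Proof of Lemma 6

The function $G$ is the multilinear extension of $f(x,\cdot)$, with the coordinates in $D$ reflected. It is therefore tame. It is also concave along every nonnegative direction supported in $U$, or supported in $D$. We record two consequences for $r,r'\in[0,1]^m$.

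**(G1)** *If $\lambda\le\frac12$ and $\lambda r'\le r\le\frac12$, then $G(r)\ge\lambda^2G(r')$.*

Indeed, $(r-\lambda r')/(1-\lambda)$ lies in the cube, so tameness applies.

**(G2)** *If $a,b\ge1$, $r\le r'$, $r'\le ar$ on $U$, and $r'\le br$ on $D$, then $G(r')\le ab\,G(r)$.*

For $a>1$, let $r''$ equal $(ar-r')/(a-1)$ on $U$ and $r'$ on $D$. Then $0\le r''\le r'$, and $\frac1ar'+(1-\frac1a)r''$ equals $r$ on $U$ and $r'$ on $D$. By concavity, $G$ is at least $G(r')/a$ at this point. The case $a=1$ is trivial. Repeating the step on $D$ proves (G2).

Now consider Force. Adding $i$ and $j$ to $R_p$ has the same effect as conditioning on their presence. Summing over $i$ and $j$ shows that Force returns $S$ with probability $\Pr(R_p=S)/\omega$. This proves the first condition of a $\kappa$-sample.

Let $a$ and $b$ be the two factors in the denominator of $\omega$, and let $p^S$ equal $p$ on $S$ and $0$ elsewhere. By (G2) and then (G1),
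$$g(S)=G(\mathbf 1_S)\le ab\,G(p^S)\le4ab\,G(p).$$
Thus $\omega\,g(S)\le4(|U|+1)(|D|+1)\,G(p)\le(m+2)^2G(p)$. Since $\omega\,g(S)$ has mean $G(p)$, the second condition follows. ∎

### A.6 Proof of Lemma 7

Write $G=G(r)$. By (G2), $\mathbb E\,g(R_{r^{a,b}})\le abG$. If $G=0$, the output is almost surely $0$, so assume $G>0$.

**Upper bound.** By Markov's inequality, each sampled value exceeds $80abG$ with probability at most $\frac1{80}$. By Hoeffding's inequality, $Q_{a,b}\le80abG$ except with probability $e^{-\Omega(\ell)}$.

**A threshold.** We use the following fact twice. If $\xi$ takes finitely many values in $[0,B]$ and $\mathbb E\xi\ge\nu>0$, then some $\theta\in(0,B]$ satisfies
$$\theta\,\Pr(\xi\ge\theta)\ge\frac{\nu}{2\ln(2B/\nu)}. \tag{3}$$
This holds because $\nu/2\le\int_{\nu/2}^B\Pr(\xi\ge\theta)\,d\theta$.

Define the monotone function $\bar g(S)=\max_{S'\subseteq S}g(S')$. By (G1) with $\lambda=2^{-L}$, we have $\bar g\le4^LG$ on subsets of the support of $r$. Also, $\mathbb E\,\bar g(R_r)\ge G$. By (3), there is $\theta\le4^LG$ such that $\tau=\Pr(\bar g(R_r)\ge\theta)$ satisfies
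$$\theta\tau\ge\frac G{5L},\qquad\text{and hence}\qquad\tau\ge\frac{4^{-L}}{5L}.$$

**Two rates.** For $A\subseteq U$, let $\beta(A)=\Pr\big(\bar g(A\cup(R_r\cap D))\ge\theta\big)$. Then $\mathbb E\,\beta(R_r\cap U)=\tau$, and $\ln(2/\tau)\le4L$. By (3), there is $\beta_0\in(0,1]$ such that $\alpha=\Pr(\beta(R_r\cap U)\ge\beta_0)$ satisfies $\alpha\beta_0\ge\tau/(8L)$.

Let $a$ and $b$ be the least powers of two that are at least $1/\alpha$ and $1/\beta_0$, respectively. Then
$$\frac\theta{ab}\ge\frac{\theta\alpha\beta_0}4\ge\frac G{160L^2}. \tag{4}$$
For now, we allow $a$ and $b$ to exceed $2^L$ in the definition of $r^{a,b}$.

**The boosted set.** Let $R^+$ contain each $i$ independently with probability $2r_i^{a,b}$. Since $1-(1-r_i)^a\le\min(ar_i,1)$, we can couple $R^+$ so that it contains $a$ copies of $R_r\cap U$ and $b$ copies of $R_r\cap D$, all independent.

With probability at least $1-1/e$, one of the former copies is a set $A$ with $\beta(A)\ge\beta_0$. Given such an $A$, with probability at least $1-1/e$, one of the latter copies is a set $A'$ with $\bar g(A\cup A')\ge\theta$. Therefore $\Pr(\bar g(R^+)\ge\theta)\ge0.39$.

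Now keep each element of $R^+$ with probability $\frac12$. The resulting set has the law of $R_{r^{a,b}}$. Given $R^+$, its $g$-value is at most $\bar g(R^+)$, and has mean at least $\bar g(R^+)/4$ by (G1). It is thus at least $\bar g(R^+)/8$ with probability at least $\frac17$. Altogether,
$$\Pr\big(g(R_{r^{a,b}})\ge\theta/8\big)\ge\frac{0.39}7>\frac1{20}.$$

**Lower bound.** If $a$ or $b$ exceeds $2^L$, replace it by $2^L$. This leaves $r^{a,b}$ unchanged, and only increases $\theta/(ab)$. By Hoeffding's inequality, $Q_{a,b}\ge\theta/8$ except with probability $e^{-\Omega(\ell)}$. By (4), the output is then at least $G/(80\cdot8\cdot160L^2)\ge G/K$. A union bound over the $(L+1)^2$ pairs completes the proof. ∎

### A.7 Proof of Lemma 8

Let $V_t^\chi(S)$ be the expectation of $g\chi$ at $R_{r^{t,S}}$, and let $W_t^\chi=\sum_l\omega_lV_t^\chi(S_l)$ for the list after $t$ iterations. We omit $\chi$ when $\chi\equiv1$. Then
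$$W_0^\chi=\mathbb E\,g(R_p)\chi(R_p),\qquad W_{L+1}^\chi=\sum_l\omega_l\,g(S_l)\chi(S_l).$$

If $S'$ is obtained by thinning $S$ in iteration $t$, then $\mathbb E\,V_{t+1}^\chi(S')=V_t^\chi(S)$. Moreover, $\pi^{t+1}\ge\pi^t/2$ and $\pi^t\ge 2p$ give $\frac12r^{t+1,S'}\le r^{t,S}\le\frac12$. By (G1),
$$V_{t+1}(S')\le4V_t(S). \tag{5}$$

Condition on the current list and on the estimates $E_l$. If $E_l=0$, then $V_t(S_l)=0$, and so $V_t^\chi(S_l)=0$. In particular, nothing is lost by returning the empty list when $\Phi=0$. Otherwise, $W_{t+1}^\chi$ is the average of $M$ independent copies of $\Phi\,V_{t+1}^\chi(S')/E_l$, each with mean $W_t^\chi$. This proves the first condition of a $\kappa$-sample.

For $\chi\equiv1$, we have $\Phi\le W_t$ and $E_l\ge V_t(S_l)/K$. By (5), each copy is at most $4KW_t$, so its variance is at most $4KW_t^2$. It follows that
$$\mathbb E\,W_{L+1}^2\le\Big(1+\frac{4K}M\Big)^{L+1}G(p)^2\le3\,G(p)^2,$$
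which is the second condition. ∎

### A.8 Proof of Theorem 9

Assume first that the oracles are exact, and that any inaccurate output of Coarse is replaced by the true value. By Lemmas 6 and 8, $\mathbb EY_c$ is the integral of $f$ over the points whose first satisfied clause is $c$. Hence $\mathbb EY=Z$.

Let $h_c(x)$ be the mean of $f(x,v)$, conditioned on the Boolean literals of $c$. As an average of tame functions, $h_c$ is tame. By Theorem 3,
$$\mathbb EY_c^2\le\kappa\,\mu(c)^2\,\mathbb E\,h_c(x)^2\le6\kappa\,\big(\mu(c)\,\mathbb E\,h_c(x)\big)^2=6\kappa Z_c^2 .$$
The $Y_c$ are independent, so $\operatorname{Var}Y\le6k\kappa Z^2$.

One run makes $\mathrm{poly}(k,L,1/\epsilon)$ calls to Coarse. We choose $\zeta$ so that some replacement occurs with probability at most $\frac1{20}$. The error analysis of A.4 then applies, with failure probability at most $\frac1{10}+\frac1{20}+\frac1{20}$ per run.

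One run draws $O(k^2\kappa/\epsilon^2)$ lists. With Force, $\kappa=(m+2)^2$ and each list costs one evaluation. With Descend, $\kappa=3$ and each list costs $M(L+1)=O(L^4)$ calls to Coarse, plus $M$ evaluations. Lemma 7 gives the stated bound. ∎

### A.9 Proof of Theorem 10

Let $m=2\ell$ and $\Gamma=16\ell^2$. Use variables $a_1,\dots,a_\ell,b_1,\dots,b_\ell$ with $\Pr(a_i=1)=\Pr(b_i=0)=\Gamma^{-i}$. Let $I$ be the largest $i$ with $a_i=1$, and $J$ the largest $j$ with $b_j=0$, each being $0$ if no such index exists.

For a matrix $\gamma\in\{1,\Gamma/2\}^{\ell\times\ell}$, set $C_{ij}=\gamma_{ij}\Gamma^{i+j}$ and $C_{0j}=C_{i0}=0$. Define $f=C_{IJ}$. Then
$$f=\sum_{i,j\ge1}\big(C_{ij}-C_{i-1,j}-C_{i,j-1}+C_{i-1,j-1}\big)\,\mathbf 1[I\ge i]\,\mathbf 1[J\ge j].$$
Each coefficient is at least $\Gamma^{i+j}-2\cdot\frac\Gamma2\,\Gamma^{i+j-1}=0$. Each product of indicators has the form of Example 1. Hence $f$ is submodular.

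For $i\ge1$, both $\Pr(I=i)$ and $\Pr(J=i)$ lie in $[0.9\,\Gamma^{-i},\Gamma^{-i}]$. Thus $Z\le\ell^2$ if all entries of $\gamma$ are $1$, and $Z\ge6\ell^2$ if one entry is $\Gamma/2$. The algorithm must distinguish these cases with advantage at least $\frac12$.

An evaluation reveals at most one entry of $\gamma$. If the large entry is placed uniformly at random, then $Q$ evaluations give advantage at most $Q/\ell^2$. Therefore $Q\ge\ell^2/2=m^2/8$. ∎

### A.10 Proof of Theorem 11

**Approximability.** The positive case of Part 2 follows from Theorem 5. For Part 1, let $n=0$, let $d$ be even, and let $f\in\mathcal W_d^-$. We use the estimator of Algorithm 1, taking as strata all extensions of a clause by at most $2d$ literals. Equation (2) remains valid.

Fix a clause $c$ and an assignment $v$ satisfying it. For a set $J$ of free variables, let $\gamma(J)$ be the mean of $f$, conditioned on $c$ and on agreement with $v$ in $J$. This is a value of the multilinear extension of $f$, all of whose partial derivatives of order $d$ are nonpositive. Adding $i$ to $J$ raises the $i$-th argument of the extension if $v_i=1$, and lowers it if $v_i=0$.

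Suppose that one of the two truth values is taken by $\ell\ge d$ variables of $J$. Split these variables into parts $J_1,\dots,J_d$, each of size at least $\ell/(2d)$. The parts move the argument in directions that are all nonnegative or all nonpositive. As $d$ is even, the corresponding $d$-fold difference is nonpositive:
$$\sum_{A\subseteq[d]}(-1)^{|A|}\,\gamma\Big(J\setminus\bigcup_{a\in A}J_a\Big)\le0 .$$
Since $\gamma\ge0$, some set $J'$, obtained by deleting an odd number of parts, has $\gamma(J)\le2^{d-1}\gamma(J')$.

Start from the set of all free variables, where $\gamma=f(v)$. After $O(d\log m)$ such steps, we reach a set of size less than $2d$. It defines a stratum $\sigma\ni v$, and so
$$f(v)\le m^{O(d^2)}\,\frac Z{\mu(\sigma)}\le m^{O(d^2)}\,Z\,H(v).$$
By (2), $\operatorname{Var}Y\le m^{O(d^2)}Z^2$. Polynomially many rounds therefore suffice.

For hardness, let $\Psi$ be a propositional formula with $B$ variables. We construct instances in which $Z$ is at most a known threshold if $\Psi$ is unsatisfiable, and at least four times that threshold otherwise. An FPRAS would then give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.

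**Hardness with Boolean variables.** Let $m=2B$ and $\Gamma=2^d$, and write $|v|$ for the number of ones in $v$. Define
$$f(v)=\begin{cases}\Gamma^{|v|-B}&\text{if }|v|>B,\\ 1&\text{if }v=(a,\mathbf 1-a)\text{ for some }a\models\Psi,\\ 0&\text{otherwise.}\end{cases}$$
Consider a $d$-fold difference. If its top corner has at most $B$ ones, all other corners have value $0$. Otherwise, the top value is at least $2^d$ times each other value. Hence $f\in\mathcal W_d^+$.

Let each variable be true with probability $p=8^{-B}/(4\Gamma)$. If $\Psi$ is satisfiable, then $Z\ge2^{-B}p^B$. Otherwise, $Z\le4^B\,\Gamma p^{B+1}=\frac14\,2^{-B}p^B$. For odd $d$, complementing all variables maps $\mathcal W_d^+$ to $\mathcal W_d^-$. This completes Part 1.

**Hardness with real variables.** Let $(d,s)\ne(2,-)$, and read $s$ as $\pm1$. Split $[0,1]$ into $2^B$ equal intervals, one per assignment. On the interval of each satisfying assignment, let $\varphi$ be a copy of $\psi(t)=t^{d+1}(1-t)^{d+1}$ with its argument rescaled. Elsewhere, let $\varphi=0$.

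Then $\varphi$ is $d$ times continuously differentiable and can be evaluated in polynomial time. We can also compute an integer $\Lambda\ge1$ of size $O_d(2^{Bd})$ with $|\varphi^{(d)}|\le\Lambda$. With $u=x_1+x_2-1\in[-1,1]$, define
$$f=\begin{cases}\max\{0,\ \varphi(x_1)+s\Lambda u\}&\text{if }d=1,\\ \varphi(x_1)+\Lambda\,(u^2+s\,u^d)&\text{if }d\ge2.\end{cases}$$
In both cases, $f\ge0$ and $|f-\varphi(x_1)|\le2\Lambda|u|$. For $d=1$, $f$ is monotone in direction $s$. For $d\ge2$, every partial derivative of order $d$ of $u^2+su^d$ has sign $s$ and absolute value at least $1$, because $(d,s)\ne(2,-)$. Thus $f\in\mathcal W_d^s$.

Take $w_0=1$ and the clause $-\eta\le u\le\eta$, where $\eta=2^{-B}\big(\int_0^1\psi\big)/(20\Lambda)$. For each $x_1$, the feasible values of $x_2$ form an interval of length between $\eta$ and $2\eta$. If $\Psi$ is unsatisfiable, then $Z\le4\Lambda\eta^2$. Otherwise,
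$$Z\ge\eta\,2^{-B}\int_0^1\psi-4\Lambda\eta^2=16\Lambda\eta^2 .$$
This completes Part 2. ∎
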